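# Expedient and Monotone Learning with Logit Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Börgers, Morales and Sarin study learning rules which, in every period and every environment, raise on average the expected payoff (absolute expediency) or the probability of the best action (monotonicity). We ask when such rules exist if choice probabilities must be logit in given characteristics of the actions. They exist exactly when the characteristics are in convex position. With bounded steps, they can be made to find the best action almost surely exactly when the characteristics form a 2-neighbourly polytope. For characteristics in general position we also determine when arbitrarily small steps are possible, and here the two properties separate. There are logit models in which an absolutely expedient rule with small steps always finds the best action, while every monotone rule with small steps fails.

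## 1 Introduction

An agent who chooses among many actions need not keep a separate probability for each of them. She may describe each action by a few characteristics, attach a weight to each characteristic, and choose according to the logit formula. She then learns by revising the weights, after seeing only the payoff of the action she took. Can she do so in a way that improves her performance in every period, whatever the payoffs are?

For an agent who may use any mixed strategy, this is the subject of Börgers, Morales and Sarin [2], henceforth BMS. They show that absolutely expedient rules are modifications of Cross' rule [4], and that monotone rules are absolutely expedient. They also show that a monotone rule finds the best action with probability close to one if its steps are small. Their last section enlarges the agent's state space. We keep that generality, but restrict the mixed strategies which she can use. No relation between payoffs and characteristics is assumed.

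The answers depend only on the points which represent the actions in characteristics space. Call a rule *consistent* if it finds a best action almost surely in every stationary environment. The table gives necessary and sufficient conditions for the existence of each kind of rule. The terms are defined in Sections 2 to 4. Sufficiency in the last column is for points in general position.

| Kind of rule | Bounded steps | Arbitrarily small steps |
|---|---|---|
| Absolutely expedient, or monotone | convex position | the points lie on a convex quadric |
| Absolutely expedient and consistent | neighbourly | neighbourly, and on a convex quadric |
| Monotone and consistent | neighbourly | each chord lies on a convex quadric through all the points |

The difference between the last two entries is our main finding. In BMS, monotonicity and small steps together secure good long run behaviour. Under logit choice, the same combination can rule it out. For suitable characteristics, an agent who moves in small steps can be both absolutely expedient and consistent, but only if she is not monotone. The published version of BMS shows by example that the two properties differ. We show that they differ in what can be learned.

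Absolute expediency originates with Lakshmivarahan and Thathachar [8]. For unrestricted mixed strategies, Denisov and Walton [5] obtain almost sure convergence by letting the step size depend on the state, a device which we also use.

The closest work on logit choice concerns the policy gradient rule of Williams [11]. Mei et al. [10] and Lin et al. [9] study its convergence when some linear function of the characteristics ranks the actions as payoffs do. Lin et al. obtain expected improvement in each period, with a step size that depends on the environment. Here one rule must serve in all environments, and the impossibility results cover all rules with the stated properties, including those with unlimited memory.

Two other ideas are borrowed. Ay, Montúfar and Rauh [1] propose low-dimensional exponential families, including neighbourly ones, for payoff maximisation. The polytopes behind these families are described by Gale [7]. Random exponential tilts which preserve a distribution in expectation are the basis of stochastic localisation (Eldan [6], Chen and Eldan [3]).

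Section 2 sets out the model. Section 3 treats the short run, and Section 4 the long run. The proofs are in the Appendix.

## 2 Framework

The set $S$ of actions has $K\ge4$ elements. Action $s$ has *characteristics* $a_s\in\mathbb R^d$. These points are distinct and affinely span $\mathbb R^d$. A decision maker with *weights* $\theta\in\mathbb R^d$ chooses $s$ with probability
$$\sigma_s(\theta)=e^{\theta\cdot a_s}/Z(\theta),\qquad Z(\theta)=\sum_r e^{\theta\cdot a_r}.$$
If $d=K-1$, she can use every completely mixed strategy, as in BMS.

An *environment* gives each action a payoff distribution with finite support in $[0,1]$. It is *binary* if all payoffs are $0$ or $1$. We write $\pi_s$ for the expected payoff of $s$, $S^*$ for the set of best actions, and $U(\theta)=\sum_s\sigma_s(\theta)\pi_s$.

**Definition 1** *A* learning rule *consists of a measurable state space, a measurable map from it onto $\mathbb R^d$ which gives the weights, and a transition kernel. The kernel gives the distribution of the next state, given the current state, the action $i$ played and the payoff $x$ received.*

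A rule is *simple* if the state is $\theta$ itself and the expectation of every smooth function of the next state is smooth in $(\theta,x)$. It is *time-dependent* if the state consists of $\theta$ and the date. It has *step bound* $R$ if the weights never move by more than $R$ in one period. Rules of some kind exist *with small steps* if there is one with step bound $R$ for every $R>0$.

Given a state and an environment, let $f_s$ be the expected one-period change in $\sigma_s$, and let $g=\sum_sf_s\pi_s$.

**Definition 2** *A rule is* absolutely expedient *if $g>0$, and* monotone *if $\sum_{s\in S^*}f_s>0$, at all states and in all environments with $S^*\ne S$.*

These expectations are conditional on the realised state, so random transitions do not relax the logit restriction. Remark 1 explains why we allow them.

## 3 Expedient and Monotone Logit Rules

The characteristics are in *convex position* if none of them is a convex combination of the others.

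**Proposition 1** *If there is an absolutely expedient rule or a monotone rule, the characteristics are in convex position. Conversely, if they are in convex position, some simple rule with a finite step bound has both properties.*

The obstacle is that $U$ may be maximised at the current weights although some actions are better than others. The following lemma shows that this is the only obstacle, for every step bound. For $c\in\mathbb R^S$ put $F_c(u)=\sum_rc_re^{u\cdot a_r}$.

**Definition 3** *The characteristics are* $R$-flexible *if there is no $c\neq0$ such that $F_c(0)=0$ and $F_c(u)\ge0$ whenever $|u|\le R$.*

**Lemma 1** *If an absolutely expedient or monotone rule has step bound $R\le\infty$, the characteristics are $R$-flexible. If they are $R$-flexible and $R<\infty$, some simple rule with step bound $R$ has both properties.*

The rule in the lemma draws new weights so that the expected new mixed strategy is the one which a slow Cross rule would choose.

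We turn to small steps. A *convex quadric* is a set $\{a: a^\top Qa+b\cdot a+k=0\}$, where $Q$ is nonzero and positive semidefinite. Examples are ellipsoids, elliptic paraboloids, and cylinders over them. The characteristics are in *general position* if, for each $u\ne0$, the numbers $u\cdot a_r$ take at least $K-d+1$ different values.

**Proposition 2** *If absolutely expedient rules or monotone rules exist with small steps, the characteristics lie on a convex quadric. Conversely, suppose that they lie on an ellipsoid, or are in general position and lie on a convex quadric. Then simple rules with both properties exist with small steps.*

Slowing down is therefore not always possible. BMS slow a rule down by averaging the old and the new mixed strategy, but such an average need not be logit.

**Remark 1** Suppose that an absolutely expedient rule is deterministic and continuous in $x$. By Lemma 2 and Proposition 1 of BMS, applied at one state as in their Section 6, the new probabilities are affine in $x$. Write them as $\alpha_r(1+\beta_rx)$. After some action they depend on $x$, so that $\beta$ is not constant. Now $\log(1+\beta_rx)$ is an affine function of $a_r$ for each $x$. Differentiating at $x=0$ shows that the same holds for every power of $\beta_r$, and hence for the indicator of a level set of $\beta$. Deterministic rules thus require the characteristics to lie on two parallel hyperplanes.

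## 4 Stationary Environments

**Definition 4** *A rule is* consistent *if, in every constant environment and from every initial state, the probability assigned to $S^*$ converges to one almost surely.*

The characteristics are *neighbourly* (often called 2-neighbourly) if for all $s\ne t$ there is a vector $n_{st}$ with
$$n_{st}\cdot a_s=n_{st}\cdot a_t>n_{st}\cdot a_r\qquad\text{for all } r\ne s,t.$$

**Proposition 3** *If a consistent rule with a finite step bound is absolutely expedient or monotone, the characteristics are neighbourly. Conversely, neighbourly characteristics are $R$-flexible for some finite $R$, and:*

*(i) for every such $R$, some simple rule with step bound $R$ is absolutely expedient and consistent;*

*(ii) some time-dependent rule with a finite step bound is monotone, absolutely expedient and consistent.*

By (i) and Lemma 1, consistency never forces an absolutely expedient learner with neighbourly characteristics to take larger steps. The rule in (i) usually behaves like that of Lemma 1. Inside a periodic system of thin tubes in weight space, it instead climbs the gradient along the tube, with very little noise. Whenever an inferior action is prominent, a tube leading to a better action lies within a bounded distance. The construction establishes existence, and we make no claim about its speed.

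The monotone rule in (ii) compares two actions at a time. It must keep their odds ratio almost free of noise while it corrects the movement of all other probabilities. With small steps this requires more of the characteristics. A *chord* is a segment $[a_s,a_t]$ with $s\ne t$.

**Proposition 4** *(i) Suppose that some chord lies on no convex quadric containing all the characteristics. Then there are an environment, an action $s$ and constants $R_0,C>0$ with the following property. Under every monotone rule with step bound $R_0$, started at weights $\theta_0$, the probability of converging to the best action is at most $C\sqrt{1-\sigma_s(\theta_0)}$. In particular, no such rule is consistent.*

*(ii) Suppose that the characteristics are in general position, and that every chord lies on a convex quadric containing them all. Then consistent monotone rules exist with small steps.*

The intuition for (i) is as follows. Monotonicity bounds the drift towards the best action by a multiple of the variance of the step. The geometry forces part of that variance into the odds ratio of the two actions on the chord. If the best action has only a small advantage, the noise prevails, however small the steps are.

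**Example 1** Let $K\ge14$, and place the actions at distinct points $(\cos\phi,\sin\phi,\cos2\phi,\sin2\phi)$ of a sphere in $\mathbb R^4$. The function $-(1-\cos(\phi-\phi_s))(1-\cos(\phi-\phi_t))$ is affine in these coordinates, so the points are neighbourly. They remain so if they are moved slightly.

Quadratic polynomials, restricted to the sphere, form a space of dimension 14, and no nonzero member vanishes on an open part of the sphere. Moving 14 points along the sphere one after another, we can therefore make it the only quadric through the points. It contains no chord. By Propositions 2 to 4, consistent absolutely expedient rules exist with small steps, and consistent monotone rules do not.

**Example 2** Let $S$ consist of at least five prices, and let $a_r=(r,r^2,\dots,r^d)$ with $d\le4$. If $d=1$, there is no absolutely expedient rule. If $d\ge2$, such rules exist with small steps, because the second characteristic is the square of the first (Lemma 3(ii) in the Appendix).

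If $d\le3$, Radon's theorem shows that the points are not neighbourly. If $d=4$, the polynomial $-(r-s)^2(r-t)^2$ shows that they are. In that case consistent monotone rules also exist with small steps. Indeed, $(r-s)(r-t)$ and its square are both affine in $a_r$, and the former takes each value at most twice, so Lemmas 3(ii) and 5 apply.

## 5 Appendix

Put $A=\max_r|a_r|$. The vector of ones is $\mathbf 1$, and $\mathbf 1_r$ is the $r$th unit vector. Primes denote next-period values. Constants $C$, and those implicit in $O(\cdot)$, depend only on the characteristics and on vectors chosen from them. A *dependency* is a vector $c$ with $\sum_rc_r=0$ and $\sum_rc_ra_r=0$.

**Lemma 2** *Suppose that the characteristics are $R$-flexible, with $R<\infty$. There are $\delta,\kappa>0$ and, for $\|y\|_\infty\le\delta$, measures $m_y$ on $\{|u|\le R\}$ which are affine in $y$, dominate $\kappa\,du$, and satisfy $\int e^{u\cdot a_r}m_y(du)=1+y_r$ for all $r$.*

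*Proof.* The vectors $(\int e^{u\cdot a_r}dm)_r$, for finite positive measures $m$ on the ball, form a convex cone containing $\mathbf 1$. A supporting hyperplane at $\mathbf 1$ would give a vector $c$ excluded by flexibility. So $\mathbf 1$ is interior. For small $\kappa$, the point $p=\mathbf 1-\kappa(\int e^{u\cdot a_r}du)_r$ is also interior. Choose $\delta$ such that the points $p\pm K\delta\mathbf 1_r$ are represented by measures $m_r^\pm$, and put
$$m_y=\kappa\,du+\frac1{2K}\sum_r\big[(1+y_r/\delta)m_r^++(1-y_r/\delta)m_r^-\big].\qquad\blacksquare$$

If $\sum_r\sigma_r(\theta)y_r=0$, then $Z(\theta+u)m_y(du)/Z(\theta)$ is a probability distribution. We call a step $u$ drawn from it a *$y$-jump*. It satisfies
$$\mathbb E\,\sigma_r(\theta+u)=\sigma_r(\theta)(1+y_r),\tag{1}$$
and its distribution dominates $\kappa e^{-AR}du$ on the ball.

**Lemma 3** *(i) Points in convex position are $R$-flexible for some finite $R$. Points not in convex position are not $\infty$-flexible.*

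*(ii) Suppose that the points lie on a convex quadric, and that each class of points with a common value of $Qa_r$ is affinely independent. Then they are $R$-flexible for all $R>0$.*

*(iii) Let $H\ne\{0\}$ be a subspace. If the points lie on no convex quadric whose matrix has range in $H$, then for some dependency $c$ the form $\sum_rc_r(u\cdot a_r)^2$ is positive definite on $H$.*

*Proof.* (i) In convex position, choose for each $s$ a vector $u^s$ with $e^{u^s\cdot(a_r-a_s)}<K^{-2}$ for all $r\ne s$. A nonzero $c$ with zero sum has an entry $c_s\le-\|c\|_\infty/K$, and then $F_c(u^s)<0$. If instead $a_s=\sum_{r\ne s}\lambda_ra_r$ is a convex combination, Jensen's inequality gives $\sum_{r\ne s}\lambda_re^{u\cdot a_r}-e^{u\cdot a_s}\ge0$ for all $u$.

(ii) Suppose that $F=F_c$ is nonnegative on the ball and $F(0)=0$. The equation of the quadric gives
$$\sum_{ij}Q_{ij}\partial_i\partial_jF+b\cdot\nabla F+kF=0.$$
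Let $X$ be a Brownian motion from $0$ with covariance $2Q$ and drift $b$. By Itô's formula, $e^{k\tau}F(X_\tau)$, stopped when $X$ leaves the ball, is a nonnegative martingale starting at zero. It therefore vanishes.

Let $u$ be in the range of $Q$, with $|u|<R$. With positive probability $X$ enters any given neighbourhood of $u$ before leaving the ball, since it can do so in a time so short that the drift is negligible. Thus $F(u)=0$. As $u$ is an interior minimum, $\nabla F(u)=0$ too. Writing $u=Qw$, we obtain $\sum_rc_r(1,a_r)e^{w\cdot Qa_r}=0$ for all small $w$. Distinct exponentials are linearly independent, so $\sum c_r(1,a_r)=0$ within each class. Hence $c=0$.

(iii) These forms, restricted to $H$, make up a linear space. If it misses the open cone of positive definite forms, separation gives a nonzero positive semidefinite $Q$ with range in $H$ such that $\sum_rc_ra_r^\top Qa_r=0$ for all dependencies. Then $a_r^\top Qa_r$ is an affine function of $a_r$, contrary to assumption. ∎

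The next lemma is the argument of BMS for their Propositions 2 and 3, in the form we need. At a given state put
$$M_{rj}=\sigma_j\big(\mathbb E[\sigma_r'\mid i=j,x=1]-\mathbb E[\sigma_r'\mid i=j,x=0]\big).$$

**Lemma 4** *For a monotone rule, $M$ has zero row and column sums and nonpositive off-diagonal entries. In binary environments $f=M\pi$, and $g>0$ if $S^*\neq S$.*

*Proof.* The column sums vanish by definition, and $f=f^0+M\pi$ for some vector $f^0$. Let $\pi$ be constant and interior. Raising $\pi_r$ slightly makes $f_r$ positive, so $f_r\ge0$ at $\pi$ for every $r$. Thus $f=0$ there, which gives $f^0=0$ and $M\mathbf 1=0$. The same perturbation of $\pi=(\mathbf 1-\mathbf 1_j)/2$ gives $M_{rj}\le0$ for $r\ne j$. Finally, $g=\frac12\sum_{r\ne j}|M_{rj}|(\pi_r-\pi_j)^2$, which vanishes only if $f=0$. ∎

**Proof of Lemma 1.**

*Necessity:* Let $c$ violate flexibility, and fix $\theta$. Take the binary environment with $\pi_r=\frac12-\epsilon c_r/\sigma_r(\theta)$, for small $\epsilon>0$. These payoffs are not all equal, since $c$ has entries of both signs. For $|u|\le R$,
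$$U(\theta+u)=\tfrac12-\epsilon F_c(u)Z(\theta)/Z(\theta+u)\le U(\theta).$$
Hence $g\le0$. This excludes absolute expediency and, by Lemma 4, monotonicity.

*Sufficiency:* Let $\gamma=\frac\delta2\prod_r\sigma_r$. After action $i$ and payoff $x$, make a $y^0$-jump, where
$$y_r^0=\gamma x\,(1_{\{r=i\}}/\sigma_r-1).$$
Note that $\|y^0\|_\infty\le\delta/2$. By (1), $f_r=\gamma\sigma_r(\pi_r-U)$, which gives both properties. We call this the *basic rule*. ∎

**Proof of Propositions 1 and 2.** Proposition 1 follows from Lemmas 1 and 3(i).

If the points lie on no convex quadric, Lemma 3(iii) with $H=\mathbb R^d$ gives a function $F_c$ with a strict local minimum of zero at the origin. Flexibility then fails for small $R$. For the converse, apply Lemma 3(ii). On an ellipsoid the classes are singletons. In general position, any $d+1$ of the points are affinely independent. Each class lies in a hyperplane, so it has at most $d$ points and is affinely independent. In both directions Lemma 1 completes the proof. ∎

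For $s\ne t$, project the characteristics orthogonally onto $(a_t-a_s)^\perp$, and count the common image of $a_s$ and $a_t$ once. We call the resulting list of $K-1$ points a *contraction*. Lemmas 2 and 3 apply to it within that subspace.

**Lemma 5** *If the characteristics and all their contractions are $R$-flexible, with $R<\infty$, some time-dependent rule with step bound $2R$ is monotone, absolutely expedient and consistent.*

*Proof. Step 1: Comparing two actions.* Fix $s\neq t$ and a small $\eta>0$. Let $w=\sigma_s+\sigma_t$ and $p=\sigma_t/w$. Put
$$p'=p+\eta x\,p(1-p)(1_{\{i=t\}}-p)\quad\text{if } i\in\{s,t\},$$
and $p'=p$ otherwise. Let $\sigma^*$ give probability $wp'$ to $t$ and $w(1-p')$ to $s$, and agree with $\sigma$ elsewhere.

First move the weights parallel to $a_t-a_s$, to the point $\tilde\theta$ at which the odds of $t$ against $s$ are $p'/(1-p')$. This move has length $O(\eta)$. The numbers $y_r=\sigma_r^*/\sigma_r(\tilde\theta)-1$ are $O(\eta)$, and $y_s=y_t$. Then make a $y$-jump from $\tilde\theta$, using the measure $m_y$ of the contraction. For $\eta$ at most some $\eta_0\le1/2$, this is well defined and the total step is at most $2R$.

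The jump leaves the odds unchanged, and $\mathbb E[\sigma'\mid i,x]=\sigma^*$. Hence
$$f_t=-f_s=\eta w^2p^2(1-p)^2(\pi_t-\pi_s),\qquad f_r=0\quad(r\ne s,t).\tag2$$

*Step 2: The worse action disappears.* Suppose that $\pi_t-\pi_s\ge\Delta\ge4\eta$, and let $\Phi=w(1/p-1)\le e^{2A|\theta|}$. We have $\mathbb E[w'\mid i,x]=w$, $p'\ge p/2$ and $\mathbb E(p'-p)^2\le\eta^2wp^3(1-p)^3$. Therefore
$$\mathbb E\Phi'-\Phi=w\,\mathbb E\Big[-\frac{p'-p}{p^2}+\frac{(p'-p)^2}{p^2p'}\Big]\le-\eta(\Delta-2\eta)\sigma_s^2\le-\tfrac12\eta\Delta\sigma_s^2 .$$
By (2), $\mathbb E\sigma_s$ does not increase. Summing over $N$ comparisons starting at $\theta$, we find that at their end
$$(\mathbb E\sigma_s)^2\le 2e^{2A|\theta|}/(\eta\Delta N).\tag3$$

*Step 3: The schedule.* Divide time into phases, each devoted to one pair $(s,t)$. The phases come in blocks of $K-1$. Within a block, $t$ is fixed and $s$ runs through the other actions. From block to block, $t$ cycles through $S$. Phase $k\ge1$ starts at date $T_k$, has length $N_k=\lceil k^2e^{4ART_k}\rceil$, and uses $\eta=\eta_0/k$. In each of its periods, the basic rule replaces the comparison with probability $1/(2kN_k)$. By (2), the resulting rule is monotone and absolutely expedient.

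Fix an environment with $S^*\ne S$, and consider blocks with $t\in S^*$. The probability that the basic rule is used in a block tends to zero. Given that it is not used, (3) shows for each $s\notin S^*$ that $\mathbb E\sigma_s$ at the end of its phase tends to zero as $k\to\infty$. By (2), this expectation is unchanged in the rest of the block. So the expected probability of $S^*$ tends to one along a sequence of dates. The probability of $S^*$ is a bounded submartingale, and therefore converges to one almost surely. ∎

**Proof of Proposition 3.**

*Necessity:* By Proposition 1, the points are in convex position. Suppose that no vector $n_{st}$ exists for some pair. By separation, the line through $a_s$ and $a_t$ meets the convex hull of the other points. By convex position, it does so between $a_s$ and $a_t$. Thus a weighted geometric mean of $\sigma_s$ and $\sigma_t$ equals a weighted geometric mean of the other probabilities, and
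$$\min(\sigma_s,\sigma_t)\le q:=1-\sigma_s-\sigma_t .$$
Let $R$ be the step bound and $\alpha=e^{-2AR}/2$. Take the binary environment with $\pi_t=1$, $\pi_s=1-\alpha/4$ and all other payoffs zero. If $\sigma_s\ge\alpha$, then $\alpha\sigma_t\le q$, and so
$$\pi_s-U=(1-\alpha/4)q-\alpha\sigma_t/4\ge q/2\ge\alpha(1-\sigma_s)/4.$$
Start with $\sigma_s>1/2$, and stop when $\sigma_s<1/2$. Up to and including that date, $\sigma_s\ge\alpha$. The stopped process $\pi_s-U$ is thus a nonnegative supermartingale (by Lemma 4, if the rule is monotone). It follows that stopping has probability at most $8(1-\sigma_s(\theta_0))/\alpha$. Convex position allows us to make this arbitrarily small, which contradicts consistency.

*Sufficiency, part (ii):* For distinct $r,s,t$, every combination of $n_{rs}$ and $n_{rt}$ with positive coefficients is uniquely maximised at $a_r$. So the points are in convex position. The inner products of these two vectors with $a_t-a_s$ have opposite signs, so one such combination is orthogonal to $a_t-a_s$. Together with $n_{st}$, this shows that every contraction is in convex position. Apply Lemmas 3(i) and 5.

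*Sufficiency, part (i):* Since $K\ge4$, neighbourliness and Radon's theorem give $d\ge3$. There are six steps.

*Step 1: The tubes.* For each ordered pair $(s,t)$, perturb and rescale $n_{st}$ to obtain $v=v_{st}\in\mathbb Z^d$ such that the numbers $h_r=v\cdot a_r$ satisfy
$$h_t\ge h_s+1,\qquad h_s\ge h_r+1\quad(r\ne s,t).$$
Let $D$ bound all differences $|h_r-h_{r'}|$, for all pairs.

To the pair $(s,t)$ assign the lines $b_{st}+z+\mathbb Rv_{st}$, for $z\in\mathbb Z^d$. Their image in $\mathbb R^d/\mathbb Z^d$ is a circle. Two such circles meet only if the difference of their offsets lies in $\mathbb Z^d$ plus the span of their directions. This is a null set because $d\ge3$. We choose the offsets $b_{st}$ so that the circles are disjoint.

Enumerate all the distinct lines as $\ell_1,\ell_2,\dots$. Choose $\rho\in(0,R/4]$ so small that the closed tubes of radius $2\rho$ around them are disjoint and cover at most half of any ball of radius $R/4$. Points outside the tubes are *free*.

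*Step 2: The rule.* At free points use the basic rule. In the tube around $\ell_j$, let $v$ and $h$ belong to the pair of that line, and put $\bar h=\sum_r\sigma_rh_r$. Let $\lambda\in[0,1-\eta_j^{3/2}]$ be a smooth function of the distance to $\ell_j$, equal to $1-\eta_j^{3/2}$ within distance $\rho$ and to zero beyond $3\rho/2$. The small number $\eta_j>0$ is fixed in Step 4.

With probability $\lambda$, make the *gradient step* $u=\eta_jx(h_i-\bar h)v$. It multiplies $\sigma_r$ by
$$1+\eta_jx(h_i-\bar h)(h_r-\bar h)+\varepsilon_r,$$
where $\varepsilon_r=O(\eta_j^2)$ and $\sum_r\sigma_r\varepsilon_r=0$. With probability $1-\lambda$, make a $y$-jump with
$$y=y^0-\frac{\lambda}{1-\lambda}\varepsilon .$$
The correction to $y^0$ is $O(\eta_j^{1/2})$. For small $\eta_j$, the rule is therefore well defined and simple, with step bound $R$. By (1), the correction cancels $\varepsilon$ exactly. With moments taken under $\sigma$, we obtain
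$$g=\lambda\eta_j\operatorname{Cov}(\pi,h)^2+(1-\lambda)\gamma\operatorname{Var}(\pi).$$
So the rule is absolutely expedient.

*Step 3: Uphill directions.* Fix an environment with $S^*\ne S$. Let $\Delta$ be the smallest positive difference of expected payoffs, and put $\beta=\Delta/(DK^2)$. For a pair with $\pi_t>\pi_s$, call $\theta$ *ready* if, for every $r\ne s,t$,
$$\sigma_r\le\beta\sigma_s,\qquad\text{and also}\quad \sigma_r\le\beta\sigma_t\ \text{ if }\pi_r>\pi_s .$$
Adding a positive multiple of $v_{st}$ preserves readiness. We claim that at a ready point
$$\operatorname{Cov}(\pi,h)\ge\tfrac12\Delta\sigma_s\sigma_t.\tag4$$

The covariance is the sum of $\sigma_r\sigma_{r'}(\pi_r-\pi_{r'})(h_r-h_{r'})$ over unordered pairs. Let $P=\sigma_s(\sigma_t+\sum_{\pi_r<\pi_s}\sigma_r)$. The pairs which join $s$ to $t$, or to an action worse than $s$, contribute at least $\Delta P$. A pair with a negative contribution either contains an action other than $t$ which is better than $s$, or joins an action worse than $s$ to one outside $\{s,t\}$. In both cases $\sigma_r\sigma_{r'}\le\beta P$. Such pairs contribute at least $-K^2D\beta P/2=-\Delta P/2$ in total. This proves (4).

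At a ready point, the actions outside $\{s,t\}$ have total probability at most $\Delta\sigma_s/4$. Consequently
$$\sigma_t\le\sigma_s\ \Rightarrow\ \sigma_s\ge\tfrac13,\qquad\quad \sigma_t\ge\sigma_s\ \Rightarrow\ U\ge\pi_s+\Delta/4.\tag5$$

*Step 4: Travelling along a tube.* We choose $\eta_j$, independently of the environment, so that the following holds. If $\Delta\ge1/j$, the point $\theta$ is within $\rho$ of $\ell_j$, and $\theta-v$ is ready for the pair $(s,t)$ of that line, then the process started at $\theta$ reaches $U\ge\pi_s+\Delta/4$ with probability at least $1/2$.

Let $G_j$ be the set of points within $\rho$ of $\ell_j$ at which $\sigma_s\ge1/3$. It is compact, because $\sigma_s\to0$ at both ends of the tube. If $\sigma_t(\theta)\ge\sigma_s(\theta)$, there is nothing to prove, by (5). This covers the case in which $G_j$ is empty. Otherwise let $L_j$ be the diameter of $G_j$, and put $\nu_j=\min_{G_j}\sigma_s\sigma_t/(2j)>0$. Define $\xi^*$ by the condition $\sigma_t=\sigma_s$ at $\theta+\xi^*v$. The points $\theta+\xi v$ with $-1\le\xi\le\xi^*$ are ready and lie in $G_j$. In particular, $\xi^*\le L_j$.

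Consider gradient steps alone, stopped when $\xi$ leaves $[-1,\xi^*)$. Before stopping, the increments of $\xi$ are at most $\eta_jD$ in absolute value, and by (4) their conditional means are at least $\eta_j\nu_j$. Put $N=\lceil(L_j+1)/(\eta_j\nu_j)\rceil$. If the martingale part of $\xi$ stays in $(-1,1)$ for $N$ periods, then $\xi$ reaches $\xi^*$, and (5) applies. By Doob's inequality, this fails with probability at most $N\eta_j^2D^2$. A jump intervenes with probability at most $N\eta_j^{3/2}$. Both bounds tend to zero with $\eta_j$, and neither involves the environment. We choose $\eta_j$ so that their sum is at most $1/2$.

*Step 5: Reaching a tube.* From a free point, the process enters any given ball of radius $\rho$ with centre within distance $L$ with a probability bounded below in terms of $L$ alone. To see this, mark points at intervals of at most $R/2$ on the way. Require each jump to land at a free point within $R/4$ of the next mark, and the last jump to land in the ball. Each requirement has probability bounded below, by Lemma 2 and Step 1.

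Fix $\alpha>0$ and $s\notin S^*$. We claim that the probability of reaching $U\ge\pi_s+\Delta/4$ is bounded away from zero over all free $\theta$ with $\sigma_s(\theta)\ge\alpha$.

Let $t$ be the most likely action among those better than $s$. Adding $Tn_{st}$ to $\theta$ shrinks $\sigma_r/\sigma_s$ and $\sigma_r/\sigma_t$ exponentially in $T$, for all $r\ne s,t$. Hence there is a $T$, independent of $\theta$, such that all points within $\sqrt d+\rho+|v_{st}|$ of $\theta+Tn_{st}$ are ready. Some line $\ell_j$ of the pair $(s,t)$ has a point within $\sqrt d$ of $\theta+Tn_{st}$. With probability bounded below, the process enters the ball of radius $\rho$ around that point.

If $j\ge1/\Delta$, Step 4 proves the claim. If the ball misses $G_j$, (5) proves it. In the remaining case, $\theta$ lies within a bounded distance of the compact set $\bigcup_{j<1/\Delta}G_j$. The process then enters, with probability bounded below, a fixed ball on which $U>\max_r\pi_r-\Delta/2$. This completes the proof of the claim.

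If instead $s\in S^*$, a bounded move in a direction uniquely maximised at $a_s$ leads to a ball on which $U>\pi_s-1/m$. So for each $m$, the probability of reaching $U>\pi_s-1/m$ is bounded away from zero over free points with $\sigma_s\ge\alpha$.

*Step 6: Convergence.* The bounded submartingale $U(\theta_n)$ has a limit $U_\infty$. Gradient steps never leave a tube, so jumps occur infinitely often. Each lands at a free point with probability bounded below. Hence free points are visited infinitely often, almost surely.

The total probability of the actions with $\pi_s\ge U_\infty$ has a positive lower limit. So there are such an action $s$ and a rational $\alpha>0$ for which free points with $\sigma_s\ge\alpha$ are visited infinitely often. Apply Lévy's zero-one law to each of the countably many cases in Step 5. It shows that, almost surely, the corresponding targets are also reached infinitely often. If $s\notin S^*$, this contradicts $\pi_s\ge U_\infty$. Thus $s\in S^*$ and $U_\infty=\pi_s$, which is consistency. ∎

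**Proof of Proposition 4.**

*Part (ii):* If a convex quadric contains $[a_s,a_t]$, then $Q(a_t-a_s)=0$ and $b\cdot(a_t-a_s)=0$. So the contraction lies on a convex quadric in $(a_t-a_s)^\perp$. It is in general position there, since $K$ and $d$ both fall by one. By Lemma 3(ii), the characteristics and all their contractions are $R$-flexible for every $R>0$. Apply Lemma 5.

*Part (i):* Let $[a_s,a_t]$ be the chord, and put $\chi=a_t-a_s$. We may assume that a monotone rule exists, so that the points are in convex position and $d\ge2$. A quadric through the points with $Q\chi=0$ would contain the chord. By Lemma 3(iii), there is therefore a dependency $c$ for which $\sum_rc_r(u\cdot a_r)^2$ is positive definite on $\chi^\perp$.

Some dependency is nonzero at $s$ or at $t$. Otherwise the indicator of $\{s,t\}$ would be an affine function $u\cdot a_r+k$, with $0\ne u\in\chi^\perp$, and the form would take the value $c_s+c_t=0$ at $u$. After perturbing $c$, and exchanging $s$ and $t$ if necessary, we may thus assume $c_t\ne0$.

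Fix a monotone rule with a small step bound $R_0$, and a state. Let $\mathbb E^0$ refer to the binary environment with $\pi=\frac12\mathbf 1$. Let $\mathbb E^1$ refer to the one with $\pi=\frac12\mathbf 1+\Delta\mathbf 1_t$, where $0<\Delta\le1/4$. Write $u$ for the step, $z_r=\sigma_r'/\sigma_r$ and $V=\mathbb E^0|u|^2$. Uniformly in the state,
$$\sum_rc_rz_r=F_c(u)\frac{Z(\theta)}{Z(\theta+u)}=\tfrac12\sum_rc_r(u\cdot a_r)^2+O(|u|^3).\tag6$$

*Step 1: The odds ratio is noisy.* The quadratic form in (6) is at least $\kappa_0|u|^2-C(u\cdot\chi)^2$ for some $\kappa_0>0$. By Lemma 4, $\mathbb E^0z_r=1$ for all $r$, so the left side of (6) has mean zero. For small $R_0$ it follows that
$$\mathbb E^0(u\cdot\chi)^2\ge\kappa_1V,\tag7$$
where $\kappa_1>0$ depends only on the characteristics.

*Step 2: The drift is bounded by the noise.* Define $B>1$ by $B^2=2\|c\|_\infty/|c_t|$. We show that
$$|M_{rt}|\le CV\sigma_t\qquad\text{whenever }\sigma_r\ge B^2\sigma_t.\tag8$$
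Put $\phi_r=\operatorname{sign}(c_t)\,c_r/\sigma_r$. By (6) and the definition of $M$,
$$\sum_j\Big|\sum_r\phi_rM_{rj}\Big|\le2\,\mathbb E^0\Big|\sum_rc_rz_r\Big|\le CV.$$
Let $J=\{j:\phi_j\ge\phi_t\}$. Since the columns of $M$ sum to zero,
$$\sum_r(\phi_r-\phi_t)\sum_{j\in J}M_{rj}\le CV.$$
By Lemma 4, the inner sum is nonnegative for $r\in J$, and at most $M_{rt}\le0$ for $r\notin J$. Every term is therefore nonnegative, and $(\phi_t-\phi_r)|M_{rt}|\le CV$ for $r\notin J$. If $\sigma_r\ge B^2\sigma_t$, then $\phi_r\le\phi_t/2$, and (8) follows.

*Step 3: A supermartingale.* Define
$$W=\sqrt{\sigma_t}+B\sum_{r\ne s,t}\sqrt{\sigma_r}.$$
Then $\sqrt{1-\sigma_s}\le W\le BK\sqrt{1-\sigma_s}$. Suppose that $W\le w_0$, where $w_0<1$ is so small that $\sigma_s\ge B^2\sigma_t$.

Under $\mathbb E^1$ we have $f_r=-\Delta|M_{rt}|$ for $r\ne t$, and $f_t=\Delta\sum_{r\ne t}|M_{rt}|$. The identity $2(\sqrt z-1)=(z-1)-(\sqrt z-1)^2$ gives
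$$2\,\mathbb E^1[W'-W]\le\Delta\sum_{r\ne t}\frac{|M_{rt}|}{\sqrt{\sigma_t}}-\Delta B\sum_{r\ne s,t}\frac{|M_{rt}|}{\sqrt{\sigma_r}}-\sqrt{\sigma_t}\;\mathbb E^1(\sqrt{z_t}-1)^2 .$$
An action with $\sigma_r<B^2\sigma_t$ contributes at most zero to the first two terms combined. All other actions, including $s$, are covered by (8). These two terms therefore total at most $C\Delta V\sqrt{\sigma_t}$.

For the last term, note that
$$\sqrt{z_t}-1=\tfrac12u\cdot\Big(a_t-\sum_r\sigma_ra_r\Big)+O(|u|^2)=\tfrac12u\cdot\chi+O\big((w_0^2+R_0)|u|\big).$$
For nonnegative functions of one period's outcome, $\mathbb E^1\ge\frac12\mathbb E^0$. By (7), we obtain $\mathbb E^1(\sqrt{z_t}-1)^2\ge\kappa_1V/16$ once $w_0$ and $R_0$ are small. Now choose $\Delta$ with $C\Delta\le\kappa_1/16$. None of these choices depends on the rule or the state.

The process $W$, stopped when it first exceeds $w_0$, is then a nonnegative supermartingale. Convergence to the best action $t$ requires $W$ to exceed $w_0$. This has probability at most $BK\sqrt{1-\sigma_s(\theta_0)}/w_0$. By convex position, $\theta_0$ can be chosen to make this bound arbitrarily small. ∎

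## References

[1] Ay, N., G. Montúfar and J. Rauh, Selection Criteria for Neuromanifolds of Stochastic Dynamics, in: *Advances in Cognitive Neurodynamics (III)*, Springer, 2013.

[2] Börgers, T., A. J. Morales and R. Sarin, Expedient and Monotone Learning Rules, draft, February 2001. Revised version: *Econometrica* 72 (2004), 383-405. Numbered references are to the draft.

[3] Chen, Y. and R. Eldan, Localization Schemes: A Framework for Proving Mixing Bounds for Markov Chains, *Proceedings of FOCS*, 2022.

[4] Cross, J., A Stochastic Learning Model of Economic Behavior, *Quarterly Journal of Economics* 87 (1973), 239-266.

[5] Denisov, D. and N. Walton, Regret Analysis of a Markov Policy Gradient Algorithm for Multi-arm Bandits, arXiv:2007.10229.

[6] Eldan, R., Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme, *Geometric and Functional Analysis* 23 (2013), 532-569.

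[7] Gale, D., Neighborly and Cyclic Polytopes, *Proceedings of Symposia in Pure Mathematics* 7 (1963), 225-232.

[8] Lakshmivarahan, S. and M. A. L. Thathachar, Absolutely Expedient Learning Algorithms for Stochastic Automata, *IEEE Transactions on Systems, Man and Cybernetics* 3 (1973), 281-286.

[9] Lin, M. Q., J. Mei, M. Aghaei, M. Lu, B. Dai, A. Agarwal, D. Schuurmans, C. Szepesvári and S. Vaswani, Rethinking the Global Convergence of Softmax Policy Gradient with Linear Function Approximation: The Case of Multi-Armed Bandits, arXiv:2505.03155.

[10] Mei, J., B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári and D. Schuurmans, Ordering-based Conditions for Global Convergence of Policy Gradient Methods, *Advances in Neural Information Processing Systems* 36 (2023).

[11] Williams, R. J., Simple Statistical Gradient-Following Algorithms for Connectionist Reinforcement Learning, *Machine Learning* 8 (1992), 229-256.
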